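# CUTS ON FEW CLIENTS AND THE DUALITY GAP OF THE UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn and Cornuéjols closed the duality gaps of their facility location test problems with cuts involving only three or four clients. This paper studies how much can be guaranteed for cuts on $t$ clients, when service costs equal demand times distance and the fixed charges are arbitrary nonnegative numbers. In a Euclidean space of fixed dimension, these cuts leave a relative gap of $O(1/\log t)$, whatever the size of the problem. This rate is nearly optimal, since a gap of $\Omega(1/(\log t\log\log t))$ can remain in the plane. For networks with arbitrary edge lengths there is a dichotomy. If the underlying graphs exclude a fixed minor, the worst-case gap tends to zero as $t$ grows. For every other class of graphs it is at least 46% for all $t$. As a consequence, in fixed dimension or with an excluded minor, any prescribed positive gap is reached after a number of Chvátal–Gomory rounds that does not depend on the size of the problem.

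## 1. Statement of the Problem

Let $I$ be a set of $m$ clients and $J$ a set of $n$ sites, located in a metric space with distance $d$. Several of them may occupy the same point. Client $i$ has demand $a_i>0$, and opening site $j$ incurs a fixed charge $f_j\ge0$. We consider the problem

$$\text{Min}\ \sum_{i\in I}\sum_{j\in J}a_id_{ij}y_{ij}+\sum_{j\in J}f_jx_j \tag{1.1}$$

$$\sum_{j\in J}y_{ij}=1\quad\text{for all } i\in I \tag{1.2}$$

$$0\le y_{ij}\le x_j\le1\quad\text{for all } i\in I,\ j\in J \tag{1.3}$$

$$x_j\in\{0,1\}\quad\text{for all } j\in J. \tag{1.4}$$

This is the model of Conn and Cornuéjols [10] with profits $c_{ij}=-a_id_{ij}$. Let $Z^*$ be its optimum value and $Z_{LP}$ that of the strong relaxation (1.1)–(1.3). An *integer solution* is a feasible solution in which both $x$ and $y$ are integral. An inequality is *valid* if all integer solutions satisfy it.

The strong relaxation is very good in practice, but its gap does not vanish even on large random Euclidean problems, where it is about 0.2% [1]. The remedy proposed in [10] is to add cuts, each of which contributes one variable to the condensed dual. The cuts used there have the form

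$$\sum_{i\in T}\sum_{j\in J}\gamma_{ij}y_{ij}+\sum_{j\in J}\beta_jx_j\ \ge\ \beta_0 \tag{1.5}$$

for a small nonempty set $T$ of clients. For example, after substitution of (1.2), the three-client cut of [10] reads

$$\sum_{j\ne1,2}y_{1j}+\sum_{j\ne2,3}y_{2j}+\sum_{j\ne1,3}y_{3j}+x_1+x_2+x_3\ \ge\ 2. \tag{1.6}$$

Two such cuts removed the gap of a 33-city problem. We ask whether cuts on a bounded number of clients remain effective on arbitrarily large problems.

A *cut of order $t$* is a valid inequality (1.5) with $|T|\le t$ whose coefficients all belong to $\{0,1,\dots,t^2\}$. Let $Z_t$ be the value of the strong relaxation after all cuts of order $t$ are added. Let $\bar Z_t$ be its value after all valid inequalities (1.5) with $|T|\le t$ are added, with no restriction on the coefficients. Then

$$Z_{LP}\le Z_t\le\bar Z_t\le Z^*.$$

Neither family of cuts depends on the distances or the costs. Our positive results concern $Z_t$ and our negative results concern $\bar Z_t$, so each applies to both bounds.

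The three main theorems are stated in Section 2 and proved in Sections 3, 4 and 5. Section 6 deals with Chvátal–Gomory cuts, and Section 7 with extensions.

We complete this section with a review of earlier work. Many facets of the facility location polytope are known [6], [11], but we know of no earlier result showing that cuts on boundedly many clients make the gap arbitrarily small on all Euclidean or planar problems. Over all metric problems, the supremum of $Z^*/Z_{LP}$ is the root $\alpha=1.463\ldots$ of

$$\alpha=1+2e^{-\alpha}. \tag{1.7}$$

The lower bound comes from Guha and Khuller [14]. For the recent matching upper bound and its history, see Hajiaghayi, Mahdian and Mirrokni [15].

Polynomial approximation schemes exist in the plane [3], in doubling metrics [7] and on planar networks [9]. A quasi-polynomial scheme exists for networks with an excluded minor [8]. These methods use dynamic programming over a decomposition of the given problem, and do not address the strength of cuts.

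For stable sets and vertex covers in graphs with an excluded minor, a bounded number of Sherali–Adams rounds gives a small gap [17]. Closest in spirit to our Section 5 is the work of Romero, Wrochna and Živný [20] on maximum constraint satisfaction, where structures of bounded treedepth are approximated by structures of bounded size. In those settings each constraint has bounded arity. Here a client may use any number of sites, at widely different distances.

## 2. Motivation and Theory

**Theorem 2.1.** If the clients and sites lie in the Euclidean space $\mathbb R^k$ and $t\ge(2k)^{2k}$, then

$$Z^*\le\Big(1+\frac{48k}{\ln t}\Big)Z_t .$$

**Theorem 2.2.** There is a constant $c>0$ such that, for every $t\ge3$, some problem in the Euclidean plane with unit demands satisfies

$$Z^*\ge\Big(1+\frac{c}{\ln t\,\ln\ln t}\Big)\bar Z_t>0 .$$

Thus, in every fixed dimension $k\ge2$, the number of clients per cut needed to guarantee a gap $\varepsilon$ is $\exp(\varepsilon^{-1+o(1)})$.

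A problem is *on* a connected graph $G$ if its clients and sites are located at vertices of $G$, and $d$ is the shortest path distance for some nonnegative edge lengths.

**Theorem 2.3.** Let $\mathcal G$ be a class of connected graphs.

(i) Suppose that no member of $\mathcal G$ has the complete graph $K_h$ as a minor. Then for every $\varepsilon>0$ there is $t=t(h,\varepsilon)$ such that $Z^*\le(1+\varepsilon)Z_t$ for all problems on members of $\mathcal G$.

(ii) Suppose that there is no such $h$. Then, for every $t$, the supremum of $Z^*/\bar Z_t$ over the problems on members of $\mathcal G$ is at least $\alpha$.

Part (i) covers planar networks. In case (ii), by [15], the cuts leave the worst-case ratio of the strong relaxation unchanged.

A small example shows where useful cuts come from. Place three sites at the corners of an equilateral triangle of side 2, each with fixed charge $f=\sqrt3-1$. Place clients of unit demand at the midpoints of the sides. The objective is then 3 plus $f$ times the left side of (1.6). The relaxation has value $3+3f/2$, and (1.6) raises it to $Z^*=3+2f$. The cut simply states the optimum value of a three-client problem.

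In general we construct random problems with at most $t$ clients each. On average, their costs add up to little more than (1.1), while their optimum values add up to nearly $Z^*$. The corresponding cuts then certify the bound. In Euclidean space the small problems come from a geometric partition. In a network, arbitrarily many distinct neighborhoods may depend on one junction, so we also sample neighborhoods and rescale their demands and fixed charges.

The negative results use the following observation. Call $(x,y)$ *$t$-consistent* if, for every nonempty $T\subseteq I$ with $|T|\le t$, there is a random integer solution whose expectation agrees with $(x,y)$ in all $x_j$ and in all $y_{ij}$ with $i\in T$. Such a point satisfies (1.2), (1.3) and every valid inequality on at most $t$ clients. Its cost is therefore at least $\bar Z_t$.

Throughout, $f(S)=\sum_{j\in S}f_j$ and $d(i,S)=\min_{j\in S}d_{ij}$. An empty minimum is infinite, and $a^+=\max(0,a)$.

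## 3. Proof of Theorem 2.1

We need three lemmas. They hold in any metric space and will be used again in Section 5. The first removes the restriction on the coefficients.

**Lemma 3.1.** Let $(x,y)\ge0$ satisfy all cuts of order $t\ge2$. If (1.5) is valid, $|T|\le t$ and all $\gamma_{ij},\beta_j\ge0$, then its left side at $(x,y)$ is at least $\beta_0-2\beta_0^+/t$.

*Proof:* We may assume $\beta_0>0$ and scale so that $\beta_0=t^2$. Replace each coefficient $\gamma$ on the left by $\min(t^2,\lfloor\gamma\rfloor)$. It suffices to show that the new inequality is valid with right side $t^2-2t$.

Given an integer solution, consider the at most $2t$ terms for the assignments of $T$ and for the sites serving $T$. Their original coefficients sum to at least $t^2$, since we could close all other sites and reassign the other clients. Either one of these coefficients becomes $t^2$, or each decreases by less than 1. □

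Following Mettu and Plaxton [18], let $\rho_j$ be the least nonnegative solution of

$$\sum_{i\in I}a_i(\rho_j-d_{ij})^+=f_j. \tag{3.1}$$

For a client or site $v$, and for any $S\subseteq J$, define

$$\pi_v=\min_{j\in J}\big(d(v,j)+2\rho_j\big),\qquad \Pi=\sum_{i\in I}a_i\pi_i,$$

$$\Phi(S)=f(S)+\sum_{i\in I}a_i\min\big(\pi_i,d(i,S)\big).$$

Note that $|\pi_u-\pi_v|\le d(u,v)$. In $\Phi$, a client may decline service at a price $\pi_i$ per unit of demand. Penalties derived from these radii are also used in [15]. The first estimate below uses the dual solution of Pál and Tardos [19].

**Lemma 3.2.** We have $\Pi\le3Z_{LP}$, and $Z^*\le\Phi(S)$ for every $S\subseteq J$.

*Proof:* For all $i$ and $j$,

$$\pi_i\le3\max(d_{ij},\rho_j)=3\big(d_{ij}+(\rho_j-d_{ij})^+\big).$$

Multiply by $a_iy_{ij}$, where $(x,y)$ solves the relaxation, and sum. The first claim follows from (1.2), (1.3) and (3.1).

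Call a site $j$ *far* if $d(j,S)>2\rho_j$. Choose a far site $j$ with $\rho_j$ least, and consider any client $i$ with $d_{ij}<\rho_j$. Then $d(i,S)>\rho_j$. We also have $\pi_i\ge\rho_j$. Otherwise $d_{ij'}+2\rho_{j'}<\rho_j$ for some site $j'$. This site is not far, by the choice of $j$, and so $d(i,S)<\rho_j$, a contradiction.

It follows from (3.1) that adding $j$ to $S$ does not increase $\Phi$. Repeat until no site is far. Then $d(i,S)\le\pi_i$ for all $i$, and $\Phi(S)$ is the cost of an integer solution. □

We next separate the scales of $\pi$. A related layering by average costs appears in [9]. Let $0<\delta\le1/2$ and $\Lambda=e^{1/\delta}$, and choose $\theta$ uniformly in $[0,1]$. For each integer $b$, the *band* of *scale* $R=\Lambda^{b+\theta}$ consists of the clients and sites $v$ with $R/\Lambda<\pi_v\le R$.

**Lemma 3.3.** For every client $i$ and site $j$,

$$(\pi_i-d_{ij})^+\,\Pr[\text{no band contains both } i \text{ and } j]\le\delta\pi_i .$$

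*Proof:* We may assume $d_{ij}<\pi_i$. Then $0<\pi_i-d_{ij}\le\pi_j<2\pi_i$. Put $\xi=\pi_j/\pi_i$. The first factor is at most $\min(1,\xi)\pi_i$, and the probability is at most $\delta|\ln\xi|$. Finally, $\min(1,\xi)|\ln\xi|\le1$ for $0<\xi<2$. □

*Proof of Theorem 2.1.* Put $\delta=4k/\ln t$. Since $Z^*\le\Phi(\emptyset)\le3Z_{LP}$, we may assume $\delta\le1/2$. Using $\delta^{-2}\le\Lambda$ and $t\ge(2k)^{2k}$, we obtain

$$\lceil k\Lambda/\delta^2\rceil^k\le(2k)^ke^{2k/\delta}\le t. \tag{3.2}$$

In particular $2/t\le\delta$. Let $(x,y)$ attain $Z_t$.

Divide each band of scale $R$ into *blocks* by a randomly translated grid of cubes of side $\sqrt k\,R/\delta$. This grid separates two points at distance at most $R$ with probability at most $\delta$. Put $d'_{ij}=\min(\pi_i,d_{ij})$ if $i$ and $j$ lie in one block, and $d'_{ij}=\pi_i$ otherwise. By Lemma 3.3, $\mathbb E\,d'_{ij}\le d_{ij}+2\delta\pi_i$. Hence we can fix the blocks so that

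$$\sum_jf_jx_j+\sum_{i,j}a_id'_{ij}y_{ij}\le Z_t+2\delta\Pi. \tag{3.3}$$

Consider a block $B$ of scale $R$, with clients $I_B$ and sites $J_B$. Let $\Pi_B=\sum_{i\in I_B}a_i\pi_i$ and

$$\phi_B=\min_{S\subseteq J_B}\Big[f(S)+\sum_{i\in I_B}a_i\min(\pi_i,d(i,S))\Big]\le\Pi_B .$$

By (3.2), the cube of $B$ can be divided into at most $t$ cells of diameter at most $\delta R/\Lambda$. In each cell that meets $I_B$, choose one client of $I_B$ with probability proportional to demand, and transfer to it all the demand of $I_B$ in that cell. The new demands $\hat a_i$ satisfy $\mathbb E\,\hat a_i=a_i$, and at most $t$ of them are nonzero.

For every $S$, the quantity $\min(\pi_i,d(i,S))$ varies within a cell by at most $\delta R/\Lambda$, which is less than $\delta\pi_i$ for all $i\in I_B$. The transfer therefore changes the minimum $\phi_B$ by at most $\delta\Pi_B$. So the inequality

$$\sum_{j\in J_B}f_jx_j+\sum_{i\in I_B}\hat a_i\sum_{j\in J}d'_{ij}y_{ij}\ \ge\ \phi_B-\delta\Pi_B$$

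is valid. By Lemma 3.1, its left side at $(x,y)$ is at least $\phi_B-2\delta\Pi_B$.

Take expectations, sum over the blocks and use (3.3). This gives $\sum_B\phi_B\le Z_t+4\delta\Pi$. Clients that lie in no block have $\pi_i=0$. Applying Lemma 3.2 to the union of the minimizing sets, we conclude that

$$Z^*\le\sum_B\phi_B\le(1+12\delta)Z_t.\qquad\square$$

## 4. Proof of Theorem 2.2

We construct a Boolean formula that is far from satisfiable, although all its small parts are satisfiable. We then encode its variables so that their values cannot be read from expectations. Finally we realize the formula in the plane.

Let $L=\lceil\log_2(t+1)\rceil$ and $s=\lceil\log_2(2L)\rceil$. Take a complete binary tree whose leaves have depth $sL$, and write $\ell(v)$ for the depth of $v$. A node is *marked* if its depth is a multiple of $s$. Each node $v$ has two Boolean variables $P_v$ and $Q_v$. If $v$ has children $u$ and $w$, its clauses are

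$$Q_v\Rightarrow P_u,\quad Q_v\Rightarrow P_w,\quad Q_v\Rightarrow Q_u\vee Q_w$$

when $v$ is marked, and

$$P_v\Rightarrow P_u,\quad P_v\Rightarrow P_w,\quad P_v\Rightarrow Q_u\vee Q_w,\quad Q_v\Rightarrow Q_u,\quad Q_v\Rightarrow Q_w$$

when it is not. In addition, the root has the clause "$Q_v$ is true" and each leaf has the clause "$Q_v$ is false".

**Lemma 4.1.** For any truth assignment, the set $B$ of nodes having a false clause satisfies $\sum_{v\in B}2^{-\ell(v)}\ge1/2$.

*Proof:* Let $v$ be marked, with $Q_v$ true. Call a descendant $v'$ that lies $s$ levels below $v$ an *exit* of $v$ if $Q_{v'}$ is false and the path from $v$ to $v'$ avoids $B$.

Suppose that $v$ had two exits, with lowest common ancestor $u$. Either $u=v$, or $P_u$ is true because $P$ propagates down the path. In both cases $Q$ is true at a child of $u$. It then propagates to one of the two exits, a contradiction. So $v$ has at most one exit.

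A path from the root to a leaf that avoids $B$ begins with $Q$ true and ends with $Q$ false. It therefore passes through an exit. A uniformly random path does so with probability at most $L2^{-s}\le1/2$. It meets $B$ with probability at most $\sum_{v\in B}2^{-\ell(v)}$. □

**Lemma 4.2.** For any set $W$ of at most $t$ leaves, some assignment satisfies all clauses except possibly those of the leaves outside $W$.

*Proof:* Make $Q$ true at the root and work downward, $s$ levels at a time. Let $v$ be a marked node that is not a leaf. If $Q_v$ is false, make all variables false on the next $s$ levels below $v$.

If $Q_v$ is true, choose the descendant $v'$, $s$ levels below $v$, whose subtree contains the most members of $W$. On these $s$ levels, make $Q$ false along the path to $v'$ and make all other variables true. The clauses of the internal nodes then hold.

Each of the other descendants at the level of $v'$ has at most half as many members of $W$ in its subtree as $v$ has. Since $|W|<2^L$, no leaf with $Q$ true belongs to $W$. □

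We now use a substitution familiar from proof complexity [4]. Replace each variable by the sum modulo 2 of three new variables, called its *shares*. An original clause on $g\le3$ variables is falsified by $4^g$ assignments of their shares. Replace it by the $4^g$ clauses, each with $3g$ literals, that forbid these assignments. We call them *main clauses*.

Given values of the original variables, choose the shares uniformly at random subject to the prescribed sums. Whatever these values are, any two distinct shares are independent and uniform.

**Lemma 4.3.** Suppose that an original clause on $g$ variables is true. Then in each of its main clauses one can select a true literal at random so that every literal is selected with probability $1/(3g)$.

*Proof:* The literals form $g$ independent groups of three. In each group, the vector of truth values is uniform either on the vectors of even weight or on those of odd weight. At least one group is odd, because the original clause is true.

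Call a group *live* if it contains a true literal. Each group is live with probability at least $3/4$, and some group is always live. Since $g\le3$, any $g'$ groups include a live one with probability at least $g'/g$. This is the feasibility condition of the transportation problem from sets of live groups to groups. Hence there is a random rule, depending only on the set of live groups, that always selects a live group and selects each group with probability $1/g$.

Now select a true literal of that group uniformly. By symmetry, its three literals are equally likely. □

**The Layout**

Give the root a unit square. Directly below the square of each internal node, place the squares of its two children side by side, each with half the side length. Put the six shares of a node at fixed relative positions in the interior of the top side of its square. All variables in the main clauses of $v$ then lie on the boundary of the square of $v$.

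Draw these clauses as points inside the square, joined to their variables by polygonal edges in its interior. Remove the crossings with Lichtenstein's crossover [16]. For each crossing, this adds a bounded number of variables and clauses, drawn without crossings. The new clauses force two outgoing variables to copy the two incoming ones, and can be satisfied for all incoming values. We fix satisfying values of the new variables as functions of the two shares concerned.

There are four kinds of nodes: the root, the leaves, the other marked nodes and the unmarked nodes. We use similar copies of one drawing for each kind.

Around every variable, clause and bend, draw a circle whose radius is a small fixed multiple of the side of its square. (For a share of $v$, use the square of $v$.) The discs are to be disjoint and to meet only the segments incident with their centers. Place sites

(a) at every variable and bend,

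(b) wherever an edge meets a circle,

(c) at closely and equally spaced points of each straight piece outside the discs.

Two consecutive sites on an edge form a *link*. By adding one more point in (c) if necessary, give each edge an even number of links if its literal is positive, and an odd number if it is negated.

Place a client of unit demand at the midpoint of every link. Its *own* sites are the two ends of the link. Place another at every clause. Its own sites are those on the surrounding circle.

The own sites of a client $i$ are at a common distance $r_i$ from it, and all other sites are strictly farther. For a clause this is clear. For a link along a radius, the disc having the link as diameter lies within the surrounding circle and touches it only once. For the remaining links it holds when the spacing in (c) is fine enough, since the pieces outside the discs are disjoint.

Up to similarity, a square and the squares touching it form only finitely many configurations. The other squares are at least half a side away. We may therefore make the above choices so that the following holds for absolute constants $C$ and $\gamma>0$. Every square contains at most $C$ clients. A client $i$ in a square of depth $\ell$ has $r_i\le2^{-\ell}$, and its distance to any site other than its own is at least

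$$r_i+2\omega_i,\qquad\text{where }\omega_i=\gamma2^{-\ell}. \tag{4.1}$$

Finally, let $f_j$ be the sum of $\omega_i$ over the links that end at $j$.

*Proof of Theorem 2.2.* Put

$$Z_0=\sum_{i\in I}r_i+\sum_{\text{links } i}\omega_i .$$

Each level of the tree contributes $O(1)$, so $Z_0=O(sL)$.

Consider an integer solution. Call a link *violated* unless exactly one of its ends is open. Call a clause client violated if none of its own sites is open. By (4.1) and the choice of the $f_j$, the cost is at least $Z_0$ plus the sum of $\omega_i$ over the violated clients.

Regard a variable as true when its site is open. If a square has no violated client, then open and closed sites alternate along each of its edges. Hence all its clauses are true, and the sums of the shares satisfy the original clauses of its node. Lemma 4.1 now gives

$$Z^*\ge Z_0+\gamma/2. \tag{4.2}$$

Next we define a fractional solution. Take any assignment of the original variables, draw random shares, and extend them to the crossover variables. Open the sites of the true variables, and let open and closed sites alternate along every edge. Assign each link client and each crossover clause client to its first open own site, in some fixed order.

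Each of these decisions depends on at most two shares, so its distribution does not depend on the original assignment. Let $x_j$ and $y_{ij}$ be the resulting probabilities. For the client of a main clause with $3g$ literals, put $y_{ij}=1/(3g)$ on its own sites. Clients use only their own sites, and $x$ sums to 1 over the ends of each link. So $(x,y)$ has cost $Z_0$.

This point is $t$-consistent. Given $T$ with $|T|\le t$, let $W$ be the set of leaves whose squares meet $T$. Run the above experiment with the assignment of Lemma 4.2. Assign the main clause clients in $T$ by Lemma 4.3, and assign the other main clause clients to any open site. The expectations are as required.

Thus $0<\bar Z_t\le Z_0$. The theorem follows from (4.2), since $sL=O(\ln t\,\ln\ln t)$. □

## 5. Proof of Theorem 2.3

We use two published results. The first is the shortcut partition theorem of Chang, Conroy, Le, Milenković, Solomon and Than [5, Theorem 1.2].

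**Lemma 5.1.** For every $h$ there is $c_h$ with the following property. Let $G$ be a connected graph with positive edge lengths and no $K_h$ minor, and let $\Delta>0$. Then the vertices can be partitioned into connected clusters of diameter at most $\Delta$ as follows. In the graph obtained by contracting the clusters, the clusters of any two vertices $u,v$ are joined by a path with at most $c_h\lceil d(u,v)/\Delta\rceil$ edges, all of whose clusters meet a shortest $u$–$v$ path of $G$.

A graph has *treedepth* at most $D$ if there is a rooted forest on its vertices, with at most $D$ vertices on any path from a root, such that every edge of the graph joins a vertex to one of its ancestors. The second result follows from DeVos et al. [12] with treewidth in place of treedepth. The passage to treedepth is due to Dvořák and Sereni [13].

**Lemma 5.2.** For every $h$ and $\eta>0$ there is $D$ with the following property. Every graph with no $K_h$ minor has a random set of vertices, containing each vertex with probability at most $\eta$, whose deletion leaves treedepth at most $D$.

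A *hub forest* $H$ is a rooted forest whose nodes, called hubs, are located at vertices of the network. Each client and each site may be attached as a child to at most one hub. The *depth* is the largest number of hubs on a path from a root. Define

$$d^H(i,j)=\min\{d(i,u)+d(u,j):\ u\text{ is a hub above both } i\text{ and } j\}\ \ge\ d_{ij}.$$

We retain $\delta$, $\Lambda$ and the random bands of Section 3.

**Lemma 5.3.** There is $D=D(h,\delta)$ such that every problem on a graph with no $K_h$ minor has a random hub forest of depth at most $D$, in which the clients of each tree lie in one band and

$$\mathbb E\min(\pi_i,d^H(i,j))\le d_{ij}+4\delta\pi_i\quad\text{for all } i\in I,\ j\in J.$$

*Proof:* First contract the edges of length zero. For each nonempty band of scale $R$, apply Lemma 5.1 to the whole network with $\Delta=\delta R/\Lambda$. The cluster graph has no $K_h$ minor. Apply Lemma 5.2 to it with $\eta=\delta/(c_h\lceil\Lambda/\delta\rceil+1)$, and take the resulting forest on the surviving clusters. Locate each hub at a vertex of its cluster, and attach to it the clients and sites of the band that lie in that cluster. Let $H$ be the disjoint union of these forests.

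We may assume $d_{ij}<\pi_i$. By Lemma 3.3, the event that $i$ and $j$ share no band adds at most $\delta\pi_i$ to the expectation. If they share a band, then $d_{ij}\le R$. Their path in Lemma 5.1 then loses a cluster with probability at most $\delta$, which adds at most another $\delta\pi_i$.

If the path survives, then, being connected, it contains a cluster that is an ancestor of all its other clusters. This cluster meets a shortest $i$–$j$ path. Hence $d^H(i,j)\le d_{ij}+2\Delta\le d_{ij}+2\delta\pi_i$. □

A tree of this forest may contain arbitrarily many clients and may need arbitrarily many open sites. The next lemma, which is the main step, shows that cuts of bounded order nevertheless suffice for it.

**Lemma 5.4.** For all positive integers $D,q$ there is $t$ with the following property. Consider one tree of a hub forest of depth at most $D$, with clients $I'$ and sites $J'$. Let $A=\sum_{i\in I'}a_i$, and suppose that $\pi_i\le R$ on $I'$, where $R>0$. If $(x,y)$ satisfies (1.2), (1.3) and all cuts of order $t$, then some $S\subseteq J'$ satisfies

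$$f(S)+\sum_{i\in I'}a_i\min(\pi_i,d^H(i,S))\le\sum_{j\in J'}f_jx_j+\sum_{i\in I'}\sum_{j\in J}a_iy_{ij}\min(\pi_i,d^H(i,j))+\frac{(2D+3)RA}{q}.$$

*Proof:* We may assume $A>0$ and, by scaling, $R=1$. Round every distance to a hub up to a multiple of $1/q$. Write $\tilde d$ for these distances and for the corresponding version of $d^H$, so that $d^H\le\tilde d\le d^H+2/q$. Let $A_u$ be the total demand below the hub $u$, and put $A_i=a_i$ for a client.

*(a) Cheap sites.* A site $j$ below $u$ is *cheap at $u$* if $f_j\le A_u/q$. For each hub that has a cheap site, choose a nearest one. The set $S_0$ of chosen sites satisfies

$$f(S_0)\le\sum_uA_u/q\le DA/q. \tag{5.1}$$

Put $b_i=\min(\pi_i,\tilde d(i,S_0))\le1$.

The *owner* of a site is the highest hub above it at which it is not cheap, if there is one. Let $J_u$ be the set of sites owned by $u$. Then

$$\tilde d(i,j)\ge b_i\quad\text{unless } j\text{ has an owner above } i. \tag{5.2}$$

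Indeed, if $j$ has no such owner, it is cheap at every hub above both $i$ and $j$. Below each such hub, $S_0$ contains a site at least as near to the hub as $j$.

*(b) A recursion.* From now on we consider only clients and hubs with $A_u>0$. For $S\subseteq J'$, define $g_i(S)=\min(b_i,\tilde d(i,S))$ for a client, and

$$g_u(S)=\min_{U\subseteq J_u}\Big[\frac{f(U)}{A_u}+\sum_{v\text{ child of }u}p_v\,g_v(S\cup U)\Big],\qquad p_v=\frac{A_v}{A_u}, \tag{5.3}$$

for a hub. The $p_v$ sum to 1, so all these values lie in $[0,1]$. Every site of $J_u$ costs more than $A_u/q$. Hence the minimum may be restricted to $|U|\le q$.

Let $r$ be the root. Follow the minimizers down from $g_r(\emptyset)$, and let $S^*$ be their union together with $S_0$. Since each $g_i$ is nonincreasing, (5.1) gives

$$f(S^*)+\sum_{i\in I'}a_i\min(\pi_i,d^H(i,S^*))\le A\,g_r(\emptyset)+DA/q. \tag{5.4}$$

*(c) Sampling.* Choose an integer $N$ such that

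$$\big((q+1)^{D/2}+qD\big)/\sqrt N\le1/q .$$

A *sample below $u$* consists of $N$ children $v_1,\dots,v_N$ of $u$, drawn independently with probabilities $p_v$, together with an independent sample below each $v_s$ that is a hub. Define $\hat g_i=g_i$ for a client, and

$$\hat g_u(S)=\min_{U\subseteq J_u}\Big[\frac{f(U)}{A_u}+\frac1N\sum_{s=1}^N\hat g_{v_s}(S\cup U)\Big],$$

where each term uses its own sample. Again the values lie in $[0,1]$, and we may restrict to $|U|\le q$.

Let $\ell(u)$ be the number of hubs strictly above $u$. We claim that

$$\mathbb E\max_{|S|\le q\ell(u)}|g_u(S)-\hat g_u(S)|\le(D-\ell(u))/q. \tag{5.5}$$

This is trivial for a client. Let $u$ be a hub, and assume (5.5) for its children. The sets $S\cup U$ that occur have at most $q(\ell(u)+1)\le qD$ elements. So replacing each $\hat g_{v_s}$ by $g_{v_s}$ causes an expected maximum error of at most $(D-\ell(u)-1)/q$. If $\hat p_v$ denotes the fraction of the draws equal to $v$, it remains to prove

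$$\mathbb E\max_{|S|\le qD}\Big|\sum_v(p_v-\hat p_v)g_v(S)\Big|\le1/q. \tag{5.6}$$

For each hub $w$ on the path from $r$ to $u$, let

$$\sigma_w=\min\big(1,\ \min\{\tilde d(w,j):j\in S\text{ below } w\}\big).$$

There are at most $(q+1)^D$ possible vectors $\sigma$. Suppose that no member of $S$ lies below the child $v$. Then every client $i$ in the subtree of $v$ satisfies, for all $U$,

$$g_i(S\cup U)=\min\big(g_i(U),\ \min_w(\tilde d(i,w)+\sigma_w)\big).$$

In this case $g_v(S)$ depends only on $\sigma$. Consequently there are fixed numbers $g_v[\sigma]\in[0,1]$ such that, for each $S$ with $|S|\le qD$, we have $g_v(S)=g_v[\sigma]$ for all but at most $qD$ children. The maximum in (5.6) is thus at most

$$\max_\sigma\Big|\sum_v(p_v-\hat p_v)g_v[\sigma]\Big|+qD\max_v|p_v-\hat p_v| .$$

Each sum in the first term has second moment at most $1/N$. Also $\sum_v\mathbb E(p_v-\hat p_v)^2\le1/N$. Since $\mathbb E\max_s|X_s|\le(\sum_s\mathbb EX_s^2)^{1/2}$, the expectation is at most $((q+1)^{D/2}+qD)/\sqrt N$. This proves (5.6), and hence (5.5). At the root we obtain

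$$g_r(\emptyset)\le\mathbb E\,\hat g_r(\emptyset)+D/q. \tag{5.7}$$

*(d) The cut.* Take a sample below $r$. For a hub or client $v$, let $\mu_v$ be $N^{-\ell(v)}$ times its number of occurrences, with $\mu_r=1$. Then $\mathbb E\,\mu_v=A_v/A$. We claim that

$$\sum_u\frac{\mu_u}{A_u}\sum_{j\in J_u}f_jx_j+\sum_{i\in I'}\mu_i\sum_{j\in J}\min(b_i,\tilde d(i,j))\,y_{ij}\ \ge\ \hat g_r(\emptyset) \tag{5.8}$$

is valid. Given an integer solution with open set $O$, choose $U=O\cap J_u$ at every occurrence of $u$ in the recursion for $\hat g_r(\emptyset)$. The fixed charges then add up to the first term of (5.8). The set that reaches client $i$ consists of the open sites owned by hubs above $i$. By (5.2), the value of $g_i$ on this set is at most $\min(b_i,\tilde d(i,j))$ for every $j\in O$. This proves the claim.

Inequality (5.8) involves at most $N^D$ clients, and its right side is at most 1. Take $t=\max(N^D,2q)$ and apply Lemma 3.1. Taking expectations, multiplying by $A$, and using $b_i\le\pi_i$ and $\tilde d\le d^H+2/q$, we find

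$$A\,\mathbb E\,\hat g_r(\emptyset)\le\sum_{j\in J'}f_jx_j+\sum_{i\in I'}\sum_{j\in J}a_iy_{ij}\min(\pi_i,d^H(i,j))+3A/q .$$

Together with (5.4) and (5.7), this proves the lemma. □

*Proof of Theorem 2.3(i).* Put $\delta=\min(1/2,\varepsilon/15)$. Take $D$ from Lemma 5.3, an integer $q\ge(2D+3)\Lambda/\delta$, and $t$ from Lemma 5.4. Let $(x,y)$ attain $Z_t$. By Lemma 5.3 we can fix a hub forest such that

$$\sum_jf_jx_j+\sum_{i,j}a_iy_{ij}\min(\pi_i,d^H(i,j))\le Z_t+4\delta\Pi .$$

Apply Lemma 5.4 to each tree, with $R$ the scale of its band, and let $S$ be the union of the sets obtained. The products $RA$ sum to at most $\Lambda\Pi$. A client in no tree contributes $a_i\pi_i$ to the left side above, and at most that much to $\Phi(S)$. By Lemma 3.2,

$$Z^*\le\Phi(S)\le Z_t+5\delta\Pi\le(1+\varepsilon)Z_t.\qquad\square$$

For part (ii) we combine the costs of Guha and Khuller [14] with a large-girth argument of the kind used for vertex cover in [2].

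*Proof of Theorem 2.3(ii).* Fix $t$, an integer $q\ge2$ and a small $\eta>0$. Take $n$ sites and $m=\lceil n/\eta^2\rceil$ clients of unit demand. Join each client to $q$ sites chosen independently and uniformly.

By Hoeffding's inequality, with probability at least $1-2^ne^{-2n}$, every set $S$ of sites leaves at least $m\big((1-|S|/n)^q-\eta\big)$ clients without a neighbor in $S$. The expected number of cycles through at most $t$ clients, counting double edges, is at most $\sum_{\ell\le t}(mq^2/n)^\ell$. This is bounded as $n$ grows. So, for large $n$, we can choose a graph with the first property in which the deletion of at most $\eta m$ clients destroys all these cycles. Delete those clients.

Give the edges length 1, and join every other client–site pair by an edge of length 3. These lengths are the shortest path distances. Put $\lambda=\alpha-1$ and $f_j=\lambda qm/n$. With $\xi=q|S|/n$, the cost of opening $S$ and serving the clients is at least

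$$m\big(\lambda\xi+1+2(1-\xi/q)^q-5\eta\big)\ \ge\ m\big(\lambda\xi+1+2e^{-\xi}-2/q-5\eta\big).$$

Here we used $(1-\xi/q)^q\ge e^{-\xi}-1/q$ for $0\le\xi\le q$. By (1.7), the last expression is least at $\xi=\alpha$. Hence

$$Z^*\ge m(\alpha^2-2/q-5\eta).$$

Put $x_j=1/q$ for all $j$, and $y_{ij}=1/q$ on the unit edges. This point costs at most $\alpha m$. To see that it is $t$-consistent, note that the unit edges at any set $T$ of at most $t$ clients form a forest on $T\cup J$. Root each component at a site, and open that site with probability $1/q$. Then proceed downward. If the parent of a client is open, close its $q-1$ children. Otherwise open exactly one of them, chosen uniformly.

Every site is now open with probability $1/q$, and every client of $T$ has exactly one open neighbor. Assign it to that neighbor, and assign the other clients to any open site. Thus $\bar Z_t\le\alpha m$. Letting $q\to\infty$ and $\eta\to0$ gives the ratio $\alpha$.

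Finally, the graph of this problem is a minor of some member of $\mathcal G$. In that member, give the contracted edges length 0, the retained edges their lengths above, and all other edges length 3. The client–site distances are unchanged. □

## 6. Relationship with Chvátal–Gomory Cuts

One *round* of Chvátal–Gomory cuts replaces a rational polyhedron $P$ by the set $P'$ of points $w$ that satisfy $c^Tw\ge\lceil c_0\rceil$ whenever $c$ is integral and $c^Tw\ge c_0$ holds on $P$. We apply this operation to the polytope (1.2)–(1.3), in all the variables $x$ and $y$.

**Corollary 6.1.** For all $k$, $h$ and $\varepsilon>0$ there is $r$ such that $r$ rounds give a lower bound of at least $Z^*/(1+\varepsilon)$ for every problem in $\mathbb R^k$ and every problem on a graph with no $K_h$ minor.

*Proof:* By Theorems 2.1 and 2.3(i), it suffices to show that every cut of order $t$ holds after a number of rounds that depends only on $t$.

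Given such a cut, group the sites according to their coefficients $(\beta_j,(\gamma_{ij})_{i\in T})$. There are at most $(t^2+1)^{t+1}$ groups $K$. The map $\varphi$ defined by $X_K=\sum_{j\in K}x_j$ and $Y_{iK}=\sum_{j\in K}y_{ij}$ sends the polytope $P$ of (1.2)–(1.3) into

$$Q=\Big\{(X,Y):\ \sum_KY_{iK}=1,\ \ 0\le Y_{iK}\le X_K\ \text{ for all } i\in T\text{ and all } K\Big\}.$$

The cut is an inequality in $(X,Y)$. It holds at every integer point of $Q$. Indeed, we can realize $Y$ by opening one site in each group that it uses, and the coefficients of $X$ are nonnegative.

By Schrijver's theorem [21], finitely many rounds reduce $Q$ to the convex hull of its integer points. For fixed $t$ only finitely many polyhedra $Q$ occur. Since $\varphi$ has an integer matrix, $\varphi(P)\subseteq Q$ implies $\varphi(P')\subseteq Q'$. Iterating this inclusion completes the proof. □

## 7. Extensions

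The slow rate in Theorem 2.2 is caused by the presence of many scales. Suppose that the numbers $\pi_i$, $i\in I$, are positive and lie within a fixed factor $\Lambda$ of each other. The proof of Theorem 2.1 then works with a single band containing all clients and sites, and requires only $t\ge\lceil k\Lambda/\delta^2\rceil^k$. For fixed $k$ and $\Lambda$, the gap is therefore $O(t^{-1/(2k)})$.

For fixed $t$, the bound $\bar Z_t$ is the value of a linear program of polynomial size. For each nonempty set $T$ of at most $t$ clients, introduce a probability distribution on the maps $T\to J$. Require that it send $i$ to $j$ with probability $y_{ij}$, and that it use site $j$ with probability at most $x_j$. Together with (1.2)–(1.3), these conditions express $t$-consistency.

Several questions remain open. The Euclidean upper and lower bounds differ by a factor $\ln\ln t$. The value of $t$ obtained in Theorem 2.3(i) is far larger than the Euclidean one, and we do not know its true order for planar networks. Finally, the example of Section 4 uses unequal fixed charges. We do not know the rate when all fixed charges are equal, as they are in the numerical experiments of [10].
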